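\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{proposition}{Proposition}

\title{A short proof of optimality and maximum entropy\\
for $\phi$-exponential families of density operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main results of Naudts on $\phi$-exponential families of density
operators with bounded Hamiltonians are given a short, self-contained
proof. If the deformed logarithm is integrable at the origin, the entropy
is, up to a constant, an integral of $\Tr\min(\rho,t)$ over $t$. The
maximum entropy principle then reduces to the fact that a minimum does not
exceed either of its arguments. Legendre duality follows without
differentiating any operator function. For smooth families with commuting
Hamiltonians and invertible escorts, the generalized bound of Cram\'er and
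Rao is attained because two Hilbert--Schmidt operators are proportional.
\end{abstract}

\section{Introduction}

Gibbs states saturate the bound of Cram\'er and Rao, and they maximize
entropy at given energy. Naudts showed that both properties survive when
the exponential is replaced by a deformed exponential $\exp_\phi$, first
for probability distributions \cite{NJclass} and then for density
operators \cite{NJ}. The main result of \cite{NJ} concerns smooth families
$\rho_\theta=\exp_\phi(G(\theta)-\theta^kH_k)$ with bounded commuting
Hamiltonians. It has three parts. The family and its escort, assumed
invertible, attain a generalized Cram\'er--Rao bound. The family maximizes
an entropy $I_\phi$, which is defined when $\ln_\phi$ is integrable at the
origin. Finally, entropy and free energy are Legendre transforms of each
other. All three parts are proved below, together with the bound itself,
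in finite or infinite dimension. The last two do not need commutativity.
Two slips in the statements of \cite{NJ} are corrected: a pair of complex
conjugates in the bound is transposed, and the potential $F$ is concave
instead of convex.

The earlier proofs of the variational principle known to me rest on a
trace inequality for convex functions. In \cite{NJ} this is Klein's
inequality, applied after a second deformed logarithm has been constructed.
The entropy is then differentiated along the family, and the Fisher matrix
is inverted to get the dual relations. Klein's inequality has a short proof
by expansion in two eigenbases \cite{CL}. One can also use conjugates of
spectral functions \cite{Lewis}, tracial Young inequalities \cite{SH}, or
matrix Bregman divergences \cite{WF}. The proof given here needs none of
these tools. It integrates the two inequalities $\min(\rho,t)\le\rho$ and
$\min(\rho,t)\le t$.

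The ingredients have a history. Writing an entropy as a mixture of
threshold functions is familiar from the theory of scoring rules
\cite{Sch,EGJK}. Inequality (\ref{key}) below is the elementary one behind
optimal quantum tests \cite{Hel}. Integration over a spectral threshold is
used in \cite{FLLS} to pass from zero to positive temperature. The integral
formulas for quantum divergences of \cite{Fre,LHC} are closely related.
They involve the spectral projections of $\rho-t\sigma$, whereas here only
the functional calculus of one operator at a time occurs. Gradients are
obtained by the usual envelope argument \cite{MS}; see \cite{Dym} for a
recent derivation of the classical, undeformed theory from one identity.
For the Cram\'er--Rao bound the idea remains Schwarz's inequality, as in
\cite{NJclass,NJ,DK}, and only the computation is shortened.

Sections 2 to 4 treat the bound and its optimality. Section 5 contains the
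entropy inequality, which is illustrated in Section 6. The variational
principle and duality are deduced in Section 7. Section 8 compares the
argument with the earlier ones.

\section{Escort families and the Cram\'er--Rao bound}

Throughout, $H_1,\dots,H_N$ are bounded self-adjoint operators on a Hilbert
space $\mathcal H$, and $\theta$ ranges over an open connected set
$D\subset\mathbb R^N$. Repeated indices $k,l$ are summed, and
$\partial_k=\partial/\partial\theta^k$. For a family of density operators
$\rho_\theta$ put
\[
\eta_k=\eta_k(\theta)=\Tr\rho_\theta H_k .
\]
In Sections 2 to 4 the family is assumed to be smooth, meaning continuously
differentiable in trace norm.

An \emph{escort} is a second family of density operators $\sigma_\theta$,
assumed invertible in the sense that $0$ is not an eigenvalue. Write
$[A]_\theta=\Tr\sigma_\theta A$. The escort covariance and the generalized
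Fisher information are
\[
C_{kl}=[H_kH_l]_\theta-[H_k]_\theta[H_l]_\theta,
\qquad
g_{kl}=\Tr\sigma_\theta^{-1}(\partial_k\rho_\theta)(\partial_l\rho_\theta).
\]
In infinite dimension, traces involving inverse powers of $\sigma_\theta$
are evaluated in an eigenbasis of $\sigma_\theta$.

\begin{proposition}\label{p1}
If the $g_{kk}$ are finite, then for all $u,v\in\mathbb C^N$
\begin{equation}\label{CR}
\big|\overline u^kv^l\,\partial_l\eta_k\big|^2
\le\big(\overline u^ku^lC_{kl}\big)\big(\overline v^kv^lg_{kl}\big).
\end{equation}
\end{proposition}

\begin{proof}
The operators
\[
A_k=(H_k-[H_k]_\theta)\,\sigma_\theta^{1/2},
\qquad
B_k=(\partial_k\rho_\theta)\,\sigma_\theta^{-1/2}
\]
are Hilbert--Schmidt. Since $\Tr\partial_l\rho_\theta=0$, their inner
products are
\begin{equation}\label{gram}
\Tr A_k^\dagger A_l=C_{kl},\qquad
\Tr B_k^\dagger B_l=g_{kl},\qquad
\Tr A_k^\dagger B_l=\partial_l\eta_k .
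\end{equation}
Apply Schwarz's inequality to $u^kA_k$ and $v^lB_l$.
\end{proof}

If $\eta$ is the gradient of a potential, then $\partial_l\eta_k$ is its
Hessian and (\ref{CR}) is the bound of \cite{NJ} with denominators cleared.
There the first factor on the right is printed as
$u^k\overline u^lC_{kl}$. This makes no difference when $u$ is real or the
$H_k$ commute, but in general the order in (\ref{CR}) is needed. Indeed,
take the first two Pauli matrices for $H_1,H_2$, and let
$\rho_\theta=(1+\theta^kH_k)/2$, $\sigma_\theta=\mathrm{diag}(1/3,2/3)$ and
$u=v=(1,i)$. The transposed version then reads $4\le2$.

\section{Optimal escorts}

The escort is called \emph{optimal} if (\ref{CR}) is an equality whenever
$u=v$. The following criterion contains the sufficient condition of
\cite{NJ}.

\begin{proposition}\label{p2}
Suppose that there are real functions $Z,c_1,\dots,c_N$ of $\theta$ with
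\begin{equation}\label{opt}
\partial_k\rho_\theta=Z\,(c_k-H_k)\,\sigma_\theta .
\end{equation}
Then the escort is optimal, $g_{kl}=Z^2C_{kl}$, and
$\partial_l\eta_k=-ZC_{kl}$.
\end{proposition}

\begin{proof}
The trace of (\ref{opt}) gives $Zc_k=Z[H_k]_\theta$. Hence $B_k=-ZA_k$, and
every claim is read off from (\ref{gram}).
\end{proof}

\section{The $\phi$-exponential family}

Let $\phi$ be continuous and nondecreasing on $[0,\infty)$, and strictly
positive on $(0,\infty)$. Put
\[
\ln_\phi u=\int_1^u\frac{\dd t}{\phi(t)},\qquad u\ge0,
\]
where $\ln_\phi0=-\infty$ is allowed. The inverse function $\exp_\phi$
satisfies $\exp_\phi(0)=1$ and $\exp_\phi'=\phi\circ\exp_\phi$. These
relations serve as the definition in \cite{NJ}. They already force $\phi$
to be continuous on $(0,\infty)$, because a derivative cannot jump.

A family of density operators is \emph{$\phi$-exponential} if, for some
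real function $G$,
\begin{equation}\label{fam}
\rho_\theta=\exp_\phi\big(G(\theta)-\theta^kH_k\big),
\qquad\text{that is,}\qquad
\ln_\phi\rho_\theta=G(\theta)-\theta^kH_k .
\end{equation}

\begin{proposition}\label{p3}
Let $\rho_\theta$ be a smooth $\phi$-exponential family with commuting
Hamiltonians. Assume that $\phi(\rho_\theta)$ is invertible and has finite
trace $Z(\theta)$. Then $\sigma_\theta=\phi(\rho_\theta)/Z(\theta)$
satisfies {\rm(\ref{opt})}, and so is an optimal escort.
\end{proposition}

\begin{proof}
The $H_k$ commute with each other and with $\sigma_\theta$, whose
eigenspaces are finite-dimensional and span $\mathcal H$. So they have a
common eigenbasis, $H_k\psi_n=\epsilon_k(n)\psi_n$. In this basis every
$\rho_\theta$ is diagonal, with entries
$p_n=\exp_\phi(G-\theta^k\epsilon_k(n))$. Solving for $G$ at an index with
$p_n>0$ shows that $G$ is differentiable. The chain rule gives
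$\partial_kp_n=\phi(p_n)(\partial_kG-\epsilon_k(n))$, which is (\ref{opt})
with $c_k=\partial_kG$.
\end{proof}

\section{The entropy functional}

The entropy of a density operator is defined in \cite{NJ} by
\[
I_\phi(\rho)=-\int_0^1\dd x\,\Tr\rho\ln_\phi(x\rho)-\kappa,
\qquad \kappa=-\int_0^1\dd x\,\ln_\phi x .
\]
This requires $\kappa<\infty$, which is assumed from now on.

Let $\mu$ be the measure $\dd t/\phi(t)$ on $(0,1)$. For $0\le p\le1$ one
has
\begin{equation}\label{scalar}
-\ln_\phi p=\int\dd\mu(t)\,\mathbf 1_{\{p\le t\}},
\qquad
-\int_0^p\dd w\,\ln_\phi w=\int\dd\mu(t)\,\min(p,t).
\end{equation}
The first identity is the definition of $\ln_\phi$, and the second is its
integral. In particular $\kappa=\int\dd\mu(t)\,t$. Substitute $w=xp$ and
sum over the eigenvalues $p$ of $\rho$ to obtain
\begin{equation}\label{layer}
I_\phi(\rho)=\int\dd\mu(t)\,\Tr\min(\rho,t)-\kappa .
\end{equation}
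Here and below, sums and integrals may be exchanged because their terms are
nonnegative.

Given a density operator $\tau$, let $P_t$ be the projection onto its
eigenvectors with eigenvalue larger than $t$, and put
\[
K(\tau)=\int\dd\mu(t)\,t\Tr P_t-\kappa .
\]

\begin{proposition}\label{p4}
For all density operators $\rho$ and $\tau$,
\begin{equation}\label{main}
I_\phi(\rho)\le-\Tr\rho\ln_\phi\tau+K(\tau),
\end{equation}
with equality if $\rho=\tau$. If $\ln_\phi\tau$ is bounded, then $K(\tau)$
is finite.
\end{proposition}

\begin{proof}
Split the trace of $\min(\rho,t)$ between $1-P_t$ and $P_t$. Use
$\min(\rho,t)\le\rho$ in the first part and $\min(\rho,t)\le t$ in the
second. This gives
\begin{equation}\label{key}
\Tr\min(\rho,t)\le\Tr\rho(1-P_t)+t\Tr P_t ,
\end{equation}
with equality if $\rho=\tau$. By (\ref{scalar}), applied to the eigenvalues
of $\tau$, one has $\int\dd\mu(t)\,(1-P_t)=-\ln_\phi\tau$. So the integral
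of (\ref{key}) is (\ref{main}).

If $\dim\mathcal H$ is finite, then
$K(\tau)+\kappa\le\kappa\dim\mathcal H$. Otherwise $0$ lies in the spectrum
of $\tau$, so boundedness of $\ln_\phi\tau$ means that the total mass
$-\ln_\phi0$ of $\mu$ is finite. It then suffices to note that
$t\Tr P_t\le\Tr\tau=1$.
\end{proof}

Two auxiliary results of \cite{NJ} come as by-products, although neither is
needed below. When all terms are finite, the gap in (\ref{main}) is the
relative entropy $I_\phi(\tau)-I_\phi(\rho)-\Tr(\rho-\tau)\ln_\phi\tau$,
which is therefore nonnegative. Moreover, (\ref{main}) presents $I_\phi$ as
a minimum of affine functions of $\rho$, so $I_\phi$ is concave.

\section{Example}

Take $\phi(u)=u^q$ with $0<q<2$. Then $\dd\mu=t^{-q}\dd t$ and
$\kappa=1/(2-q)$. An eigenvalue $p$ of $\tau$ contributes
$\int_0^p\dd t\,t^{1-q}$ to the integral in $K(\tau)$. Therefore
\[
K(\tau)=\frac{\Tr\tau^{2-q}-1}{2-q}.
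\]
For $q=1$ this vanishes, and (\ref{main}) becomes the familiar inequality
$-\Tr\rho\ln\rho\le-\Tr\rho\ln\tau$.

\section{Variational principle and duality}

Let $\rho_\theta$ be $\phi$-exponential, with bounded Hamiltonians that
need not commute, and let $\kappa<\infty$. Define
$F(\theta)=G(\theta)-K(\rho_\theta)$.

\begin{proposition}\label{p5}
The function $F$ is finite, and
\begin{equation}\label{var}
F(\theta)=\min_\rho\big\{\theta^k\Tr\rho H_k-I_\phi(\rho)\big\},
\end{equation}
where $\rho$ runs over all density operators and $\rho_\theta$ is a
minimizer. In particular, $\rho_\theta$ has maximal entropy among all
$\rho$ with $\theta^k\Tr\rho H_k=\theta^k\eta_k$.
\end{proposition}

\begin{proof}
Put $\tau=\rho_\theta$ in Proposition \ref{p4} and insert (\ref{fam}).
\end{proof}

As a minimum of affine functions, $F$ is concave on convex subsets of $D$.
The word ``convex'' in the corresponding statement of \cite{NJ} has to be
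changed accordingly. For instance, $\phi(u)=u$ and $H_1=\mathrm{diag}(1,-1)$
give $F(\theta)=-\ln(2\cosh\theta)$.

\begin{proposition}\label{p6}
The entropy $I_\phi(\rho_\theta)$ is a function $E(\eta)$ of
$\eta=\eta(\theta)$ alone. One has $F(\theta)+E(\eta)=\theta^k\eta_k$, and
\begin{equation}\label{leg}
F(\theta)=\min_{\eta'\in\eta(D)}\{\theta^k\eta'_k-E(\eta')\},
\qquad
E(\eta)=\min_{\theta'\in D}\{\theta'^k\eta_k-F(\theta')\}.
\end{equation}
If $\theta\mapsto\eta$ is continuous, then $\partial F/\partial\theta^k=\eta_k$.
Wherever it is a local homeomorphism of $\mathbb R^N$, also
$\partial E/\partial\eta_k=\theta^k$.
\end{proposition}

\begin{proof}
Write $\eta'=\eta(\theta')$. By Proposition \ref{p5},
\[
R(\theta',\theta):=\theta'^k\eta_k-I_\phi(\rho_\theta)-F(\theta')\ge0,
\qquad R(\theta,\theta)=0 .
\]
Minimizing over the first argument shows that $I_\phi(\rho_\theta)$ equals
the second minimum in (\ref{leg}), which depends only on $\eta$. Minimizing
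over the second argument gives the first formula in (\ref{leg}). Next,
$F(\theta)+E(\eta)=\theta^k\eta_k$ turns the two gaps into Taylor
remainders:
\begin{align*}
R(\theta',\theta)&=F(\theta)+(\theta'-\theta)^k\eta_k-F(\theta'),\\
R(\theta,\theta')&=E(\eta)+\theta^k(\eta'-\eta)_k-E(\eta').
\end{align*}
They are nonnegative and add up to $-(\theta'-\theta)^k(\eta'-\eta)_k$. So
each is at most $|\theta'-\theta|\,|\eta'-\eta|$. This is
$o(|\theta'-\theta|)$ if $\eta$ is continuous in $\theta$, and
$o(|\eta'-\eta|)$ if $\theta$ is continuous in $\eta$.
\end{proof}

In \cite{NJ} a potential with gradient $\eta$ is assumed to be given. Since
$D$ is connected, Proposition \ref{p6} shows that any such potential equals
the minimum (\ref{var}) plus a constant $F_0$. Under the hypotheses of
Proposition \ref{p3} one obtains, from Proposition \ref{p2}, the
orthogonality relations
\[
\frac{\partial\eta_k}{\partial\theta^l}
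=\frac{\partial^2F}{\partial\theta^k\partial\theta^l}
=-Z\,C_{kl}=-\frac1Z\,g_{kl}.
\]
If $g$ is invertible, as \cite{NJ} assumes, the $\eta_k$ are local
coordinates by the inverse function theorem. The dual relation
$\partial E/\partial\eta_k=\theta^k$ then holds as well. This completes the
proof of all three parts.

\section{Summary and discussion}

The bound and its optimality are contained in the three inner products
(\ref{gram}). The thermodynamic structure is contained in (\ref{key}),
integrated against $\dd t/\phi(t)$.

The main saving lies in the second half. Compared with \cite{NJ}, there is
no auxiliary logarithm, convexity check, Klein inequality, relative entropy
or derivative of the entropy along the family. Compared with the shortest
proofs through Klein's or Young's inequality, there is no tangent-line or
Jensen step, and the eigenvectors of $\rho$ are never compared with those
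of $\rho_\theta$. Concavity and the existence of the potential are
conclusions of the argument. In finite dimension the variational principle
for noncommuting Hamiltonians also follows from \cite{CL,Lewis}, so what is
offered here is the proof rather than that extension.

The same proof covers the cut-off of \cite{NJclass}, where $\exp_\phi$ is
set to zero below a finite value $\ln_\phi0$. In that case
$\ln_\phi\rho_\theta\ge G(\theta)-\theta^kH_k$, with equality on the support
of $\rho_\theta$, and this is all that Propositions \ref{p5} and \ref{p6}
use. Commutativity enters only through the chain rule in Proposition
\ref{p3}. As in \cite{NJ}, optimality of the escort
$\phi(\rho_\theta)/Z(\theta)$ is not asserted without it, and unbounded
Hamiltonians are not treated.

\end{document}
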